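\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={15cm,24cm},centering]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of linearized stability\\
for feedforward control of $2\times2$ hyperbolic systems\\
with application to open channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bastin, Coron and Hayat designed a feedforward controller for well-posed
$2\times2$ hyperbolic systems with a measured disturbance at one end and an
actuator at the other. It cancels the disturbance exactly when plant and
controller start from the same state. They also proved that, if two weight
functions satisfy one interior and three boundary inequalities, then the
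linearized tracking error is exponentially stable and the linearized
controller is input-to-state stable, both in $L^2$. We give a simpler proof of
this stability result under the same hypotheses. The Lyapunov function is
unchanged, but the whole boundary analysis is replaced by one $2\times2$
determinant. The two stability statements become a single estimate, valid for
$L^2$ initial states and bounded measurable disturbances, and obtained without
case distinction or Young's inequality. By induction, the same estimate gives
the input-to-state stability of a finite cascade of linearized horizontal
Saint-Venant pools with friction and overshot gates, in subcritical flow.
\end{abstract}

\section{Introduction}

A disturbance entering a hyperbolic system at one end takes some time to reach
the other end. If it is measured on entry, an actuator at the far end can be
prepared for its arrival. Bastin, Coron and Hayat \cite{BCH} turned this idea
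into a controller for nonlinear $2\times2$ systems: one simulates a copy of the
plant whose output is held at the set point, and reads the control from the
copy.

Their main result, that this causal controller is both exact and stable,
consists of Theorems 1, 2 and 3 of \cite{BCH}. The first says that the
disturbance is cancelled when plant and controller have the same initial
state. It is immediate from the assumed uniqueness of solutions. The work lies
in the other two, which concern the linearization at a steady state. Under the
conditions (a1), (a2), (a3) and (b) recalled below, they give the exponential
decay of the tracking error and the input-to-state stability (ISS) of the
controller in $L^2$. Our purpose is to simplify the proof of these two
theorems. As in \cite{BCH}, no stability theorem is claimed for the nonlinear
system.

The proofs known to us all use a weighted energy, following Friedrichs
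\cite{Fri} and, in the present setting, Bastin and Coron \cite{BC11},
\cite[Proposition 5.1]{BC16}. So does ours, since (b) is precisely a sign
condition on the interior term of that energy balance. The proofs differ at
the boundary. In \cite{BCH} the error and the controller are studied one after
the other. For the controller, two cases are distinguished according to the
form of the boundary condition, three coefficients are computed in each case,
and a cross term is absorbed by Young's inequality. Weldegiyorgis and Banda
\cite{WB} and Hayat \cite[Section 4]{Hay} treat systems of any size, which in
\cite{Hay} may be semilinear. They start from boundary conditions solved for
the incoming Riemann coordinates, and use Young's inequality with a parameter
that must be compatible with a matrix inequality. In \cite{Hay}, $L^2$
solutions are then reached through an $H^1$ well-posedness theorem and a
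density argument. Finally, a boundary estimate with an unspecified constant
follows from Finsler's lemma \cite{Fin}, usually proved by compactness, as in
the theory of strictly dissipative boundary conditions \cite{BS}.

For two equations these steps can be dispensed with. The formula
$\det(X^TMX)=\det M\,(\det X)^2$ yields one inequality that handles both ends
of both systems, with the best constant, and (a1), (a2), (a3) are sign
conditions on the single coefficient of its left-hand side. Averaging in time
then covers nonsmooth solutions without any regularity theorem. Both tools are
classical. The inequality is the two-dimensional reversed Cauchy--Schwarz
inequality, often named after Acz\'el \cite{Acz}, and the averages are those of
Steklov. The contribution is the shorter route that they provide.

Section 2 recalls the control problem and Section 3 gives the determinant
inequality. The three theorems of \cite{BCH} are proved, with their original
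numbers, in Sections 4.1 and 4.2. The remainder is not needed for that proof.
It draws consequences for the output (Section 4.3), for an open channel
(Section 5) and for a cascade of pools (Section 6).

\section{The control problem}

The plant has a density $H(t,x)$ and a flux $Q(t,x)$, for $t\ge0$ and
$x\in[0,L]$, governed by
\begin{gather}
H_t+Q_x=0,\qquad Q_t+(f(H,Q))_x+g(H,Q)=0,\label{plant}\\
\alpha(H(t,0),Q(t,0))=D(t),\qquad \beta(H(t,L),Q(t,L))=U(t).\label{plantbc}
\end{gather}
The functions $f,g,\alpha,\beta$ are sufficiently smooth, $D$ is the measured
disturbance and $U$ is the control. One wants to compute $U$ from the past of
$D$ so that $H(t,L)$ stays at a set point $H_L^*$.

The controller of \cite{BCH} has a state $(\widehat H,\widehat Q)$ which obeys
\eqref{plant} together with
\begin{equation}\label{contbc}
\alpha(\widehat H(t,0),\widehat Q(t,0))=D(t),\qquad \widehat H(t,L)=H_L^*,
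\end{equation}
and it delivers
\begin{equation}\label{law}
U(t)=\beta(H_L^*,\widehat Q(t,L)).
\end{equation}
We keep the standing hypothesis of \cite{BCH} that these Cauchy problems are
well posed, with unique solutions in the class under consideration.

\section{A preliminary inequality}

Let $M$ be a real symmetric $2\times2$ matrix and $\ell=(\ell_h,\ell_q)$ a row
vector. Put
\[
\ell^\perp=(\ell_q,-\ell_h)^T,\qquad
\sigma(M,\ell)=(\ell^\perp)^TM\ell^\perp .
\]
For $z=(h,q)^T$, the matrix $X$ with columns $\ell^\perp$ and $z$ has
determinant $\ell z$. Hence
\[
\sigma(M,\ell)\,z^TMz-\big(z^TM\ell^\perp\big)^2
=\det(X^TMX)=(\det M)(\ell z)^2,
\]
and therefore
\begin{equation}\label{key}
\sigma(M,\ell)\;z^TMz\ \ge\ (\det M)\,(\ell z)^2
\qquad\text{for all }z\in\R^2 .
\end{equation}
When $\sigma(M,\ell)\neq0$ the constant cannot be improved. Indeed, a nonzero
$z$ orthogonal to $M\ell^\perp$ gives equality, and it has $\ell z\ne0$ because
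it is not parallel to $\ell^\perp$.

\section{The general case}

\subsection{Exact cancellation}

For completeness we include the first theorem, with the argument of
\cite{BCH}, which needs no simplification.

\begin{theorem}\label{th1}
Under the well-posedness hypothesis of Section 2, suppose that the plant and
the controller are connected by \eqref{law} and have the same initial state,
with $H(0,L)=H_L^*$. Then $H(t,L)=H_L^*$ for all $t\ge0$.
\end{theorem}

\begin{proof}
By \eqref{contbc} and \eqref{law}, the pair $(\widehat H,\widehat Q)$ satisfies
\eqref{plantbc}. It thus solves the Cauchy problem of the plant, and equals
$(H,Q)$ by uniqueness.
\end{proof}

\subsection{Stability of the linearized system}

\subsubsection*{Setting and hypotheses}

Fix a steady state $(H^*(x),Q^*)$ with $H^*(L)=H_L^*$, corresponding to a
constant disturbance $D^*$. The linearization of \eqref{plant}, for the
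deviation $z=(h,q)^T$, is
\begin{equation}\label{lin}
z_t+Az_x+Bz=0,\qquad
A=\begin{pmatrix}0&1\\a&b\end{pmatrix},\quad
B=\begin{pmatrix}0&0\\a_x+g_H&b_x+g_Q\end{pmatrix},
\end{equation}
where $a=f_H$, $b=f_Q$, $g_H$ and $g_Q$ are evaluated at the steady state. The
matrix $A(x)$ is $C^1$ and $B(x)$ is continuous. As in \cite{BCH}, $A$ has
eigenvalues $\lambda_1>0>-\lambda_2$, so that $a=\lambda_1\lambda_2$ and
$b=\lambda_1-\lambda_2$.

Let $\ell_\alpha=(\alpha_h,\alpha_q)$ and $\ell_\beta=(\beta_h,\beta_q)$ be the
gradients of $\alpha$ at $(H^*(0),Q^*)$ and of $\beta$ at $(H_L^*,Q^*)$.
Consider the boundary conditions
\begin{equation}\label{bc}
\ell_\alpha z(t,0)=d(t),\qquad \ell z(t,L)=0 .
\end{equation}
Both systems to be studied are of the form \eqref{lin}, \eqref{bc}:
\begin{itemize}
\item the \emph{linearized controller}, with state $\hat z$, has $\ell=(1,0)$
and $d=D-D^*$;
\item the \emph{error system}, whose state $\tilde z$ is that of the linearized
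plant minus $\hat z$, has $\ell=\ell_\beta$ and $d=0$.
\end{itemize}

We write $L^2$ and $H^1$ for the spaces of $\R^2$-valued functions on $(0,L)$.
Given $d\in L^2_{\rm loc}([0,\infty))$, a \emph{solution} is a function
$z\in C([0,\infty);L^2)$ which satisfies the equations integrated in time: for
every $t$, the function $Z(t)=\int_0^tz(s)\,ds$ belongs to $H^1$ and
\begin{equation}\label{mild}
z(t)-z(0)+AZ_x(t)+BZ(t)=0,\quad
\ell_\alpha Z(t,0)=\int_0^td(s)\,ds,\quad \ell Z(t,L)=0 .
\end{equation}
This covers the usual notions.\footnote{Classical solutions satisfy
\eqref{mild}. So do their limits in $C([0,T];L^2)$, with inputs converging in
$L^2(0,T)$, because $A$ is invertible and $Z$ then converges in $H^1$. For weak
solutions defined by duality, \eqref{mild} is obtained from test functions
independent of $t$. Existence of solutions is presupposed in \cite{BCH}; our
estimates hold for every solution.}
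A solution is \emph{regular} if it lies in
$C^1([0,\infty);L^2)\cap C([0,\infty);H^1)$.

For weights $p_1,p_2\in C^1([0,L];(0,\infty))$, define
\[
N=\begin{pmatrix}\lambda_2&1\\-\lambda_1&1\end{pmatrix},\qquad
P=N^T\diag(p_1,p_2)N,\qquad M=PA .
\]
The matrix $P$ is positive definite. Since $NA=\diag(\lambda_1,-\lambda_2)N$,
the matrix $M=N^T\diag(p_1\lambda_1,-p_2\lambda_2)N$ is symmetric with negative
determinant. The conditions of \cite{BCH} are:
\begin{itemize}
\item[(a1)] $\displaystyle
\Big(\frac{\alpha_h-\alpha_q\lambda_2}{\alpha_h+\alpha_q\lambda_1}\Big)^2
<\frac{p_2\lambda_2}{p_1\lambda_1}$ \ at $x=0$;
\item[(a2)] $\displaystyle
\Big(\frac{\beta_h+\beta_q\lambda_1}{\beta_h-\beta_q\lambda_2}\Big)^2
<\frac{p_1\lambda_1}{p_2\lambda_2}$ \ at $x=L$;
\item[(a3)] $p_2\lambda_2<p_1\lambda_1$ \ at $x=L$;
\item[(b)] $S:=-M_x+B^TP+PB$ is positive definite on $[0,L]$.
\end{itemize}

\subsubsection*{Proof of stability}

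The expression of $M$ gives
\[
\sigma(M,\ell)=p_1\lambda_1(\ell_h-\ell_q\lambda_2)^2
-p_2\lambda_2(\ell_h+\ell_q\lambda_1)^2 .
\]
So (a1) says that $\sigma(M(0),\ell_\alpha)<0$, while (a2) and (a3) both say
that $\sigma(M(L),\ell)>0$, for the error and for the controller respectively.
Assume these two signs and (b), and choose $\nu>0$ with $S\ge2\nu P$ on the
compact interval $[0,L]$.

Let $z$ be a regular solution of \eqref{lin}, \eqref{bc}. Dividing \eqref{key}
by $\sigma$ at each end, we get
\[
(z^TMz)(t,0)\le Kd(t)^2,\qquad (z^TMz)(t,L)\ge0,\qquad
K:=\frac{\det M(0)}{\sigma(M(0),\ell_\alpha)}>0 .
\]
Multiplying \eqref{lin} by $2z^TP$ gives $(z^TPz)_t+(z^TMz)_x+z^TSz=0$. Hence
$E(t)=\int_0^Lz^TPz\,dx$ satisfies
\begin{equation}\label{diff}
E'(t)+2\nu E(t)\ \le\ Kd(t)^2-(z^TMz)(t,L)\ \le\ Kd(t)^2,
\end{equation}
and, after integration,
\begin{equation}\label{est}
E(t)\le e^{-2\nu t}E(0)+K\int_0^te^{-2\nu(t-s)}d(s)^2\,ds .
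\end{equation}

Now let $z$ be any solution. As $A$ is invertible, \eqref{mild} shows that
$Z\in C([0,\infty);H^1)$. Subtracting \eqref{mild} at times $t+\eps$ and $t$,
we see that
\[
z_\eps(t)=\frac{Z(t+\eps)-Z(t)}{\eps}
\quad\text{is a regular solution with input}\quad
d_\eps(t)=\frac1\eps\int_t^{t+\eps}d(s)\,ds .
\]
As $\eps\downarrow0$, $z_\eps(t)\to z(t)$ in $L^2$ for every $t\ge0$, and
$d_\eps\to d$ in $L^2_{\rm loc}([0,\infty))$. Thus \eqref{est} holds for $z$.

Finally, take $c_\pm>0$ with $c_-I\le P\le c_+I$ on $[0,L]$, and set
$C_1=(c_+/c_-)^{1/2}$ and $C_2=(K/(2\nu c_-))^{1/2}$. The integral in
\eqref{est} is at most $\sup_{[0,t]}d^2/(2\nu)$. Taking square roots, with the
two choices of $(\ell,d)$, we have proved the following two theorems.

\begin{theorem}\label{th2}
Suppose that some weights $p_1,p_2\in C^1([0,L];(0,\infty))$ satisfy (a1), (a2)
and (b). Then, for any initial state in $L^2$, the solution of the error system
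satisfies
\[
\|\tilde z(t)\|_{L^2}\le C_1e^{-\nu t}\|\tilde z(0)\|_{L^2},\qquad t\ge0 .
\tag*{\qedsymbol}
\]
\end{theorem}

\begin{theorem}\label{th3}
Suppose that some weights $p_1,p_2\in C^1([0,L];(0,\infty))$ satisfy (a1), (a3)
and (b). Then, for any initial state in $L^2$ and any bounded measurable $d$,
the solution of the linearized controller\footnote{The equation numbers quoted
in \cite[Theorem 3]{BCH} are those of the error system, but the estimate and
its derivation there concern the controller.} satisfies
\[
\|\hat z(t)\|_{L^2}\le C_1e^{-\nu t}\|\hat z(0)\|_{L^2}
+C_2\sup_{0\le s\le t}|d(s)|,\qquad t\ge0 .
\tag*{\qedsymbol}
\]
\end{theorem}

\subsection{Convergence of the output}

The term discarded in \eqref{diff} controls the state at $x=L$. For a regular
solution, $z(t,L)$ is a multiple of $\ell^\perp$, so this term equals
$\kappa|z(t,L)|^2$ with $\kappa=\sigma(M(L),\ell)/|\ell|^2>0$. Writing
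$[w]_t^2=\int_0^te^{-2\nu(t-s)}|w(s)|^2ds$, we obtain
\begin{equation}\label{trace}
E(t)+\kappa\,[z(\cdot,L)]_t^2\le e^{-2\nu t}E(0)+K[d]_t^2 .
\end{equation}
For a general solution, \eqref{trace} applied to $z_\eps-z_{\eps'}$ shows that
$z_\eps(\cdot,L)$ converges in $L^2_{\rm loc}([0,\infty))$. The limit is the
time derivative of $Z(\cdot,L)$. It defines the trace $z(\cdot,L)$, and
\eqref{trace} passes to the limit.

Since $\hat h(t,L)=0$, the output of the linearized plant is
$y(t)=\tilde h(t,L)$. Under the hypotheses of Theorem \ref{th2}, and whatever
the disturbance, \eqref{trace} gives
\[
\int_0^\infty e^{2\nu t}y(t)^2\,dt\le\frac{c_+}{\kappa}\|\tilde z(0)\|_{L^2}^2 .
\]
If moreover $\tilde z$ is regular, then $y(t)=O(e^{-\nu t})$. Indeed, Theorem
\ref{th2} applied to difference quotients in time gives
$\|\tilde z_t(t)\|_{L^2}=O(e^{-\nu t})$. By \eqref{lin} the same bound holds for
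$\|\tilde z(t)\|_{H^1}$, which dominates $|y(t)|$ up to a constant.

The limit $y(t)\to0$ is asserted for $L^2$ data in the comments following the
theorems of \cite{BCH}, but it does require some regularity. Take $L=1$,
$f=H$, $g=0$, $\ell_\alpha=(2,1)$ and $\ell_\beta=(2,-1)$. All four conditions
hold with $p_1=3-x$ and $p_2=1+x/2$. Following the characteristics, one finds
$y(t)=\frac13(\tilde q+\tilde h)(0,1-t)$ on $(0,1)$ and $y(t+2)=y(t)/9$. If
$(\tilde q+\tilde h)(0,\cdot)$ is in $L^2$ but not in $L^\infty$, then $y$ is
essentially unbounded on every half-line.

\section{Application to an open channel}

Following \cite{BCH}, consider a horizontal pool between two overshot gates:
\[
f=\frac{Q^2}{H}+\frac{\mathrm gH^2}{2},\quad g=c_f\frac{Q^2}{H^2},\quad
\alpha=(Q/c_g)^{2/3},\quad \beta=H-(Q/c_g)^{2/3},
\]
with positive constants $\mathrm g,c_f,c_g$. Put $V=Q^*/H^*$ and
$c^2=\mathrm gH^*$. We assume that the steady flow is positive and subcritical,
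and that the gate elevation is nonnegative:
\begin{equation}\label{sub}
Q^*>0,\qquad a=c^2-V^2>0\ \text{ on }[0,L],\qquad
U^*:=\beta(H_L^*,Q^*)\ge0 .
\end{equation}
The steady equation $aH^*_x+c_fV^2=0$ gives $V_x=c_fV^3/(aH^*)>0$. With the
weights $p_1=p_2=1/2$ of \cite{BCH}, and $\lambda_1=c+V$, $\lambda_2=c-V$, we
have
\[
z^TPz=c^2h^2+(q-Vh)^2,\qquad z^TMz=-aVh^2+2ahq+Vq^2 .
\]

Each boundary condition is checked by evaluating the last form on a vector
parallel to $\ell_\alpha^\perp$ or $\ell^\perp$. For (a1) the vector is
$(1,0)^T$ and the value is $-aV<0$. For (a3) it is $(0,1)^T$ and the value is
$V>0$. For (a2) it is $(1,\beta_L)^T$, where
\[
\beta_L=\frac{3Q^*}{2(H_L^*-U^*)}\ge\frac32V(L),
\]
and the value is $a(2\beta_L-V)+V\beta_L^2>0$.

For (b), write $u=q/V$. The second component of $Bz$ is
$c^2V_x(2u-3h)/V$, while $(aV)_x=-3V^2V_x$ and $a_x=-(c^2+2V^2)V_x/V$. Hence
\begin{align*}
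z^TSz&=V_x\big[-3V^2h^2+2(c^2+2V^2)hu-V^2u^2+2c^2(u-h)(2u-3h)\big]\\
&=V_x\big[(2c^2-V^2)\big(h^2+2(h-u)^2\big)+q^2\big],
\end{align*}
which is positive definite. Under \eqref{sub}, Theorems \ref{th2} and \ref{th3}
and the estimate \eqref{trace} therefore apply to the pool.

\section{Application to a cascade of pools}

Consider $n$ such pools in series, not necessarily identical, each with its own
controller driven by the actual inflow of the pool. Exact cancellation from
matching initial states follows from Theorem \ref{th1}, pool by pool. For
stability, \cite{BCH} builds a further Lyapunov function with one weight per
pool, and adjusts the weights through a matrix inequality at each junction.
Estimate \eqref{trace} makes this unnecessary, because it measures inflow and
outflow in the same norm.

Let $d_i$ be the deviation of the inflow of pool $i$. After linearization,
$\hat z_i$ and $\tilde z_i$ solve the two systems of Section 4.2, with
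$\ell_\alpha$ normalized to $(0,1)$ and with inputs $d_i$ and $0$. The pools are
coupled by
\[
d_{i+1}=\hat q_i(\cdot,L)+\tilde q_i(\cdot,L).
\]
Choose $\nu>0$ suitable for all pools, and let
$W_i(t)=\|\hat z_i(t)\|_{L^2}^2+\|\tilde z_i(t)\|_{L^2}^2$. Adding \eqref{trace}
for $\hat z_i$ and for $\tilde z_i$ gives, for some constant $C$,
\[
W_i(t)+[d_{i+1}]_t^2\le C\big(e^{-2\nu t}W_i(0)+[d_i]_t^2\big).
\]
Induction on $i$ yields the following statement.

\begin{corollary}
Suppose that each of the $n$ pools is of the type described in Section 5 and
satisfies \eqref{sub}. Then there are $\nu,C'>0$ such that, for all initial
states in $L^2$ and every bounded measurable $d_1$, the linearized cascade
satisfies
\[
\sum_{i=1}^nW_i(t)\le C'\Big(e^{-2\nu t}\sum_{i=1}^nW_i(0)
+\sup_{0\le s\le t}d_1(s)^2\Big),\qquad t\ge0 .
\tag*{\qedsymbol}
\]
\end{corollary}

Unlike the estimate in \cite[Section 6]{BCH}, this one does not involve the
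suprema of the internal signals $\tilde q_i(\cdot,L)$. The constant $C'$ may
grow geometrically with $n$, so the downstream amplification observed in
\cite{BCH} is not excluded.

\section{Conclusions}

The three boundary conditions of \cite{BCH} prescribe the sign of the energy
flux on the kernel of a boundary relation. In dimension two, a determinant
turns that sign into the required bound on the flux. Together with (b), this
gives the $L^2$ stability of the linearized error and of the linearized
controller in one estimate, which can also be chained along a cascade. The
determinant argument is specific to two equations, and does not replace the
results of \cite{WB,Hay} for larger systems.

\end{document}
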